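# On the exact order of learning rates with inexact importance weights in unsupervised domain adaptation

Claude

*Autonomous unpublished manuscript*

**Анотація.** Досліджено зважену регуляризацію за умови коваріаційного зсуву, коли похідну Радона–Нікодима $\beta$ замінено іншою вагою $w$. Для обмежених щільностей $\beta$ і $w$ відносно безатомної міри, регулярних індексних функцій між $t$ та $\sqrt t$ і методів кваліфікації не нижче $3/2$ знайдено точний порядок найгіршої за всіма обмеженими ядрами похибки при $n^{-1/2}\le\lambda\le1/2$. Звідси отримано критерій збереження стандартних швидкостей навчання.

**Abstract.** We study importance weighted kernel regularization under covariate shift when the Radon-Nikodym derivative $\beta$ is replaced by another weight $w$. Both are bounded densities with respect to an atomless source measure. The regression function satisfies a target source condition with a regular index function $\varphi$ between $t$ and $\sqrt t$, and the method has qualification at least $3/2$. For every pair $(\beta,w)$ and every regularization parameter in $[n^{-1/2},1/2]$ we find the exact order of the worst-case error over bounded kernels. This gives a necessary and sufficient condition for a weight to preserve the standard learning rates. For $\varphi(t)=t$ the condition is that the Hellinger distance between $w$ and $\beta$ is $O(n^{-1/8})$. We also consider the two-stage Nyström scheme of Myleiko and Solodky, with the estimated weights clipped at zero and with $\varphi(t)=t^s$, $1/2\le s\le1$, in both source conditions. Their sufficient number $n^{(s+1)/s}$ of unlabeled examples can be reduced to $n^{2/(2s+1)}$, and an example shows that for this scheme it cannot be reduced further.

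2020 *Mathematics Subject Classification*: 62G08, 65J20, 68Q32.

*Key words*: unsupervised domain adaptation, importance weights, Nyström subsampling, source condition, Radon-Nikodym derivative, lower bound, Hellinger distance.

## 1 Introduction

Regularized kernel methods are usually adapted to a change of the input distribution by attaching weights to the training examples. Together with Nyström subsampling, this yields algorithms that apply to large data sets. The correct weights, however, are rarely available. The subject of this study is the accuracy with which they have to be known.

Let us recall the setting. A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a source distribution $\rho$, while predictions are evaluated under a target distribution $q$. Under covariate shift [14],
$$\rho(x,y)=\rho(y|x)\rho_S(x),\qquad q(x,y)=\rho(y|x)\rho_T(x).$$
For the least squares loss, the excess target risk of a function $f$ is its squared distance in $L_{2,\rho_T}$ from the regression function $f_q(x)=\int y\,d\rho(y|x)$. The correct weights are the values of $\beta=d\rho_T/d\rho_S$.

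Myleiko and Solodky [9], building on [5], combine Nyström subsampling with two-step iterated Tikhonov regularization to treat regression functions that are too smooth for a single Tikhonov step. They recover the learning rates of supervised learning when $\beta$ is approximated within $O(n^{-1/2})$ in the norm of the kernel space. Liu, Fan, Shi and Guo [7] obtain nearly the same rates, for a different estimator of $\beta$, when its $L_2$-error does not exceed the order of the regularization parameter. Both conditions are only sufficient.

We determine how far such conditions can be relaxed in the smoothness range of [9]. For each individual pair of bounded densities $(\beta,w)$ we give matching upper and lower bounds for the error of weighted regularization, in the worst case over bounded kernels. They show, for instance, that for the index function $\varphi(t)=t$ all weights may have relative errors of order $n^{-1/8}$, while only a target mass of order $n^{-1/4}$ may be left with zero weight. Neither tolerance can be increased.

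Section 2 fixes the assumptions and introduces the quantity that measures the mismatch of $w$ and $\beta$. Section 3 bounds the error of regularized Nyström subsampling with an arbitrary weight. In Section 4 we find the critical number of unlabeled examples for the two-stage scheme. Section 5 contains the matching lower bound for an arbitrary weight and the resulting criterion.

## 2 Problem setting

Let $X\subset\mathbb R^d$ be a Borel set, let $\rho_S$ be atomless, and let $d\rho_T=\beta\,d\rho_S$ with $0\le\beta\le b$. A *weight* is a measurable function with $0\le w\le b$ and $\int w\,d\rho_S=1$. We put $d\rho_w=w\,d\rho_S$.

Let $\mathsf K$ be a measurable kernel with a separable reproducing kernel Hilbert space $\mathcal H_{\mathsf K}$, and let $\mathsf K_x=\mathsf K(\cdot,x)$. The norms of $\mathcal H_{\mathsf K}$, $L_{2,\rho_T}$ and $L_{2,\rho_S}$ are denoted by $\|\cdot\|_{\mathsf K}$, $\|\cdot\|_T$ and $\|\cdot\|_S$. Norms without a subscript are operator norms. In $\mathcal H_{\mathsf K}$ define
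$$L_wu=\int u(x)\mathsf K_x\,d\rho_w(x),\quad \hat L_wu=\frac1n\sum_{i=1}^n w(x_i)u(x_i)\mathsf K_{x_i},\quad \hat y_w=\frac1n\sum_{i=1}^n w(x_i)y_i\mathsf K_{x_i},$$
and write $L_T=L_\beta$, $L_S=L_1$. We assume that
$$\mathsf K(x,x)\le1,\qquad |y|\le1,\qquad f_q=\varphi(L_T)\mu,\quad\|\mu\|_{\mathsf K}\le1.\tag{2.1}$$

The index function satisfies $\varphi(0)=0$, $\varphi(1)=1$, and on $(0,\infty)$
$$\chi(t)=\varphi(t)/\sqrt t\ \text{ is non-decreasing},\qquad\gamma(t)=\varphi(t)/t\ \text{ is non-increasing}.\tag{2.2}$$
Hence $t\le\varphi(t)\le\sqrt t$ on $[0,1]$ and $\gamma(t)\le\sqrt2\,\gamma(2t)$. This is the range of the class $\mathcal F_{1/2}$ of [9], with (2.2) in place of operator monotonicity. It includes $t^s$ for $1/2\le s\le1$. Put
$$\theta(t)=t\varphi(t),\qquad\psi(t)=\sqrt t\,\varphi(t),\qquad\lambda_n=\theta^{-1}(n^{-1/2})\in[n^{-1/3},n^{-1/4}].$$
The *standard rates* [1, 5, 9] are $\varphi(\lambda_n)=1/(\lambda_n\sqrt n)$ in $\mathcal H_{\mathsf K}$ and $\psi(\lambda_n)=1/\sqrt{n\lambda_n}$ in $L_{2,\rho_T}$.

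We consider regularization methods $g_\lambda$ of qualification at least $3/2$. That is, for $r_\lambda(t)=1-tg_\lambda(t)$, some $\Gamma\ge1$ and all $t\ge0$,
$$|g_\lambda(t)|\le\frac{\Gamma}{\lambda+t},\qquad|r_\lambda(t)|\le\Gamma\Big(\frac{\lambda}{\lambda+t}\Big)^{3/2}.\tag{2.3}$$
Spectral cut-off and gradient flow are examples. The two-step iterated Tikhonov method has $r_\lambda(t)=\lambda^2/(\lambda+t)^2$ and satisfies (2.3) with $\Gamma=3$ even for $t\ge-\lambda/2$.

Let $P$ be the orthogonal projector onto the span of the kernel sections at a subsample. The Nyström approximant is
$$f^\lambda_{w,P}=g_\lambda(P\hat L_wP)P\hat y_w.\tag{2.4}$$
The case $P=I$ is the method without subsampling. We call a projector *$\lambda$-admissible* if it is chosen without using the labels and
$$\|L_S^{1/2}(I-P)\|\le\varphi(\lambda).$$
Conditions of this form are imposed in [9]. Since $L_T\le bL_S$ and $\varphi(L_T)=L_T^{1/2}\chi(L_T)$, admissibility gives $\|(I-P)f_q\|_{\mathsf K}\le\sqrt b\,\varphi(\lambda)$.

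It remains to quantify the mismatch of $w$ and $\beta$. Let $\ell=\beta/w$, with $\ell=\infty$ where $w=0$. For $0<\lambda\le1/2$ fix a set $A_\lambda\supset\{w=0\}$ with $\rho_w(A_\lambda)=\lambda$ such that, for some $\ell_0$, we have $\ell\ge\ell_0$ on $A_\lambda$ and $\ell\le\ell_0$ on $\Omega=X\setminus A_\lambda$. Then
$$\pi=\pi(\lambda)=\rho_T(A_\lambda)$$
is the power of the Neyman-Pearson test of $\rho_w$ against $\rho_T$ at level $\lambda$. From $\pi\ge\ell_0\lambda$ and $1-\pi\le\ell_0(1-\lambda)$ we get
$$\pi\ge\lambda,\qquad\ell\le\pi/\lambda\ \text{ on }\Omega.\tag{2.5}$$

**Definition 2.1.** *For $A\subset\Omega$ with $\rho_w(A)>0$ let*
$$m(A)=\max\{\rho_T(A),\rho_w(A)\},\qquad V(A)^2=\int_A\frac{(\beta-w)^2}{w}\,d\rho_S.$$
*The effective index function of the pair $(\beta,w)$ is*
$$\Phi(\lambda)=\varphi(\pi(\lambda))+\sqrt\lambda\,D(\lambda),\qquad D(\lambda)=\sup_{A\subset\Omega}\gamma(m(A))\,V(A).$$

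This function does not involve the kernel, and $\Phi=\varphi$ when $w=\beta$. Unless stated otherwise, the generic constants $C,c>0$ and those implied by $\asymp$ depend only on $b$ and $\Gamma$.

**Remark 2.1.** For bounded $\beta$, weights are unnecessary if one assumes only $f_q\in\mathcal H_{\mathsf K}$ [8], or if the source condition is stated in terms of $L_S$ [4]. Upper bounds for Tikhonov regularization with inexact or arbitrary weights are given in [3, 6]. The sample size requirement of [5] is reduced in [11] by means of pointwise estimates for $\beta$, and [10] treats regression functions outside $\mathcal H_{\mathsf K}$. We are not aware of earlier matching lower bounds for an arbitrary prescribed weight under (2.1).

## 3 Error Estimate for an Arbitrary Weight

**Theorem 3.1.** *Let (2.1)–(2.3) hold, let $w$ be a weight, $n^{-1/2}\le\lambda\le1/2$, and let $P$ be $\lambda$-admissible. Then*
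$$\big(\mathbb E\|f_q-f^\lambda_{w,P}\|_{\mathsf K}^2\big)^{1/2}\le C\Big(\Phi(\lambda)+\frac1{\lambda\sqrt n}\Big),$$
$$\big(\mathbb E\|f_q-f^\lambda_{w,P}\|_T^2\big)^{1/2}\le C\Big(\sqrt{\pi(\lambda)}\,\Phi(\lambda)+\frac1{\sqrt{n\lambda}}\Big).$$

The proof rests on three lemmas. Let $\tau_j\in(0,1]$ be the non-zero eigenvalues of $L_T$, with eigenfunctions $e_j$ orthonormal in $\mathcal H_{\mathsf K}$.

**Lemma 3.2.** *Let $h=\sum_j\gamma(\tau_j)\mu_je_j\in L_{2,\rho_T}$, where $\sum_j\mu_j^2\le1$. For every measurable $\xi\ge0$,*
$$\int\xi h^2d\rho_T\le2\sup_{\rho_T(A)>0}\gamma(\rho_T(A))^2\int_A\xi\,d\rho_T.$$

*Proof.* Let $\rho_T(A)=p$. Bound the part of $h$ with $\tau_j\le p$ in $L_{2,\rho_T}$. Bound the remaining part uniformly by its norm in $\mathcal H_{\mathsf K}$. This gives
$$\int_Ah^2d\rho_T\le2\sum_j\gamma(\tau_j)^2\mu_j^2\min\{p,\tau_j\}.$$
Take $A=\{\xi>t\}$ and integrate over $t>0$. Since $\rho_T$ is atomless,
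$$\int_0^\infty\min\{\rho_T(\xi>t),\tau_j\}\,dt=\sup_{\rho_T(A)=\tau_j}\int_A\xi\,d\rho_T,$$
and the claim follows. □

**Lemma 3.3.** *For $R_\lambda=\lambda(\lambda+L_w)^{-1}$ and $0<\lambda\le1/2$ we have $\|R_\lambda\varphi(L_T)\|\le11\,\Phi(\lambda)$.*

*Proof.* Let $f=\varphi(L_T)\mu$ and $u=R_\lambda v$, where $\|\mu\|_{\mathsf K},\|v\|_{\mathsf K}\le1$. Then
$$|u|\le1,\qquad\int u^2d\rho_w\le\lambda,\qquad\|L_wu\|_{\mathsf K}\le\lambda.$$
Moreover, $\langle f,u\rangle_{\mathsf K}=\int hu\,d\rho_T$, with $h$ as in Lemma 3.2 and $\mu_j=\langle\mu,e_j\rangle_{\mathsf K}$.

Put $O=\Omega\cap\{\beta<w/2\}$ and $p=\max\{\lambda,\rho_w(O)\}$. If $\rho_w(O)>0$, then $m(O)=\rho_w(O)$ and $V(O)^2\ge\rho_w(O)/4$. Hence in all cases
$$\sqrt\lambda\,\chi(p)\le\varphi(\lambda)+2\sqrt\lambda\,D.\tag{3.1}$$
Write $h=h_1+h_2$, where $h_1$ collects the terms with $\tau_j>p$. Then $|h_1|\le\|h_1\|_{\mathsf K}\le\gamma(p)$ and $\|h_2\|_T\le\chi(p)$. We use the decomposition
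$$\langle f,u\rangle_{\mathsf K}=\langle h_1,L_wu\rangle_{\mathsf K}+\int_{A_\lambda}(\beta h-wh_1)u\,d\rho_S+\int_\Omega\big((\beta-w)h_1+\beta h_2\big)u\,d\rho_S.$$

The first term is at most $\lambda\gamma(p)\le\varphi(\lambda)$. Lemma 3.2 with $\xi=\mathbf 1_{A_\lambda}$ gives $\int_{A_\lambda}h^2d\rho_T\le2\chi(\pi)^2$. So the second term is at most $\sqrt2\,\varphi(\pi)+\varphi(\lambda)$.

In the third term, the Cauchy-Schwarz inequality gives
$$\int_O|\beta-w||h_1u|\,d\rho_S\le\sqrt\lambda\,\chi(p),\qquad\int_{\Omega\cap\{\beta\le2w\}}\beta|h_2u|\,d\rho_S\le\sqrt{2\lambda}\,\chi(p).$$
Since $\beta\le2(\beta-w)$ where $\beta>2w$, what remains is at most
$$\int_{\Omega\setminus O}|\beta-w|\,(|h_1|+2|h_2|)\,|u|\,d\rho_S.\tag{3.2}$$
Take $\xi=(\beta-w)^2/(\beta w)$ on $\Omega\setminus O$ and $\xi=0$ elsewhere. For any $A$, the set $A'=A\cap(\Omega\setminus O)$ satisfies $m(A')\le2\rho_T(A)$ and $\int_A\xi\,d\rho_T=V(A')^2$. Lemma 3.2 therefore gives $\int\xi h_i^2d\rho_T\le4D^2$ for $i=1,2$. By Cauchy-Schwarz, (3.2) is at most $6\sqrt\lambda\,D$.

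Adding the estimates and using (3.1) and $\lambda\le\pi$, we obtain $\langle f,u\rangle_{\mathsf K}\le6\varphi(\pi)+11\sqrt\lambda\,D$. □

**Lemma 3.4.** *Let $L\ge0$ and $\hat L\ge0$ be bounded operators. For the two-step Tikhonov method it suffices that $\hat L\ge-\lambda/2$. Let $P$ be an orthogonal projector with $\|L^{1/2}(I-P)\|\le\sqrt{b\lambda}$. Put*
$$R=\lambda(\lambda+L)^{-1},\qquad|v|_\lambda=\|R^{-1/2}v\|_{\mathsf K},\qquad Z=1+2\|\hat L-L\|/\lambda.$$
*Then for all $f,\hat y\in\mathcal H_{\mathsf K}$,*
$$|f-g_\lambda(P\hat LP)P\hat y|_\lambda\le CZ^{3/2}\big(\|Rf\|_{\mathsf K}+\|(I-P)f\|_{\mathsf K}+\lambda^{-1}\|\hat y-\hat Lf\|_{\mathsf K}\big).$$

*Proof.* Let $H=P\hat LP$ and $\hat R=\lambda(\lambda+H)^{-1}$, so that $0<\hat R\le2$. For $v$ in the range of $P$,
$$|v|_\lambda^2\le\|\hat R^{-1/2}v\|_{\mathsf K}^2+\lambda^{-1}\|\hat L-L\|\,\|v\|_{\mathsf K}^2\le Z\|\hat R^{-1/2}v\|_{\mathsf K}^2.\tag{3.3}$$
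Hence $\|\hat R^{1/2}PL^{1/2}\|\le\sqrt{\lambda Z}$ and $\|\hat R^{1/2}PL(I-P)\|\le\lambda\sqrt{bZ}$. Together with $\|\hat RH\|\le\lambda$, this yields
$$\|\hat R^{1/2}P\hat L(I-P)\|\le C\lambda Z,\qquad\|\hat RPL\|\le C\lambda Z.\tag{3.4}$$
The error equals
$$(I-P)f+r_\lambda(H)Pf-g_\lambda(H)Pv,\qquad v=\hat L(I-P)f+(\hat y-\hat Lf).$$
The norm $|\cdot|_\lambda$ of the first summand is at most $\sqrt{1+b}\,\|(I-P)f\|_{\mathsf K}$. By (2.3) and (3.3), the other two have norms at most $\Gamma\sqrt Z\|\hat RPf\|_{\mathsf K}$ and $\Gamma\sqrt Z\lambda^{-1}\|\hat R^{1/2}Pv\|_{\mathsf K}$. Now apply (3.4) and the identity $f=Rf+\lambda^{-1}LRf$. □

*Proof of Theorem 3.1.* Let $H=P\hat L_wP$ and write the error as $\omega_1-\omega_2$, where
$$\omega_1=f_q-g_\lambda(H)P\hat L_wf_q,\qquad\omega_2=g_\lambda(H)P(\hat y_w-\hat L_wf_q).$$
Lemmas 3.3 and 3.4 with $L=L_w$ give $|\omega_1|_\lambda\le CZ^{3/2}\Phi(\lambda)$. The operator $\hat L_w-L_w$ is an average of independent centered terms of Hilbert-Schmidt norm at most $2b$. Thus $\mathbb E\|\hat L_w-L_w\|^4\le3(2b)^4n^{-2}$, and $\mathbb EZ^3\le C$. For every $v\in\mathcal H_{\mathsf K}$ we have $\|v\|_{\mathsf K}\le|v|_\lambda$, and (2.5) gives
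$$\|v\|_T^2\le\pi\|v\|_{\mathsf K}^2+\frac\pi\lambda\int v^2d\rho_w=\pi|v|_\lambda^2.$$
This produces the first terms of both estimates.

Given the inputs and $P$, the element $\omega_2$ is centered, with covariance at most $(b/n)\,g_\lambda(H)^2H$. This operator has trace at most $C/(n\lambda^2)$ and norm at most $C/(n\lambda)$. Since $\operatorname{tr}L_T\le1$, the second terms follow. □

**Remark 3.1.** Lemma 3.4 follows the usual analysis of regularized projection methods [9, 12, 13]. Lemma 3.2 is a $K$-functional estimate between $L_2$ and $L_\infty$ (see [2]), and a related interpolation argument is used for misspecified regression in [15]. The new step is Lemma 3.3, which compares $L_w$ with $L_T$ without passing through $\|L_w-L_T\|$.

## 4 Weights Given by the Approximate Radon-Nikodym Derivative

In this section $g_\lambda$ is the two-step iterated Tikhonov method. As in [9], assume that
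$$\beta=\varphi(L_S)\mu_\beta,\qquad\|\mu_\beta\|_{\mathsf K}\le b.\tag{4.1}$$
Independently of $\mathbf z$ we are given $M\ge4$ unlabeled inputs from $\rho_T$ and $N\ge4$ from $\rho_S$. Let $\hat m$ be the average of $\mathsf K_x$ over the former, and let $\hat L_N$ be the empirical version of $L_S$ built from the latter. Put
$$\alpha=\theta^{-1}(M^{-1/2}+N^{-1/2}),\qquad\eta=\psi(\alpha),\qquad\tilde\beta=g_\alpha(Q\hat L_NQ)Q\hat m,$$
where $Q$ is $\alpha$-admissible. This is the estimator (4.4) of [9], except that we do not project the constant function before forming $\hat m$. In (2.4) we use either $w=\tilde\beta$ or $w=\tilde\beta_+=\max\{\tilde\beta,0\}$, without normalization.

**Theorem 4.1.** *Let (2.1), (2.2) and (4.1) hold, and let $0<\delta<1$. There are $C_0,C$, depending only on $b$ and $\delta$, with the following property. If $\lambda=C_0(\lambda_n+\eta)$ and $P$ is $\lambda$-admissible, then for either choice of $w$, with probability at least $1-\delta$,*
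$$\|f_q-f^\lambda_{w,P}\|_{\mathsf K}\le C\big(\varphi(\lambda_n)+\varphi(\eta)\big),\qquad\|f_q-f^\lambda_{w,P}\|_T\le C\big(\psi(\lambda_n)+\psi(\eta)\big).$$

*Proof.* By Chebyshev's inequality in Hilbert spaces, with probability at least $1-\delta$,
$$\|\hat L_N-L_S\|+\|\hat m-\hat L_N\beta\|_{\mathsf K}\le C\alpha\varphi(\alpha),\qquad\|\hat L_1-L_S\|+\|\hat L_\beta-L_T\|\le Cn^{-1/2},$$
and $\|\hat y_w-\hat L_wf_q\|_{\mathsf K}\le Cn^{-1/2}\sup|w|$. The last bound is obtained conditionally on all inputs and on $Q$.

By (2.2), $\alpha\varphi(t)/(\alpha+t)\le\varphi(\alpha)$ for all $t$. Thus Lemma 3.4 with $L=L_S$ gives
$$\|\tilde\beta-\beta\|_{\mathsf K}\le C\varphi(\alpha),\qquad\|\tilde\beta-\beta\|_S\le C\eta.\tag{4.2}$$
In particular, $\sup|w|\le C$. Since $|w-\beta|\le|\tilde\beta-\beta|$,
$$\|\hat L_w-\hat L_\beta\|\le\Big(\frac1n\sum_i(\tilde\beta-\beta)^2(x_i)\Big)^{1/2}\le C\big(\eta+n^{-1/4}\varphi(\alpha)\big)\le C(\eta+n^{-1/2}).$$
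For the last step, consider the cases $\alpha\ge n^{-1/2}$ and $\alpha<n^{-1/2}$ separately.

If $C_0\ge1$ is large enough, then $\|\hat L_w-L_T\|\le\lambda/2$. Lemma 3.4 with $L=L_T$ now gives $|f_q-f^\lambda_{w,P}|_\lambda\le C\varphi(\lambda)$, which implies both estimates. □

The standard rates are therefore retained if $\eta=O(\lambda_n)$. The next theorem shows that this condition cannot be weakened.

**Theorem 4.2.** *Let $\varphi$ satisfy (2.2), and let $M,N\to\infty$. There are problems, depending on the sample sizes and satisfying (2.1) and (4.1) with $b=30$, for which the following holds with any admissible projectors.*

*(a) Let $w=\tilde\beta_+$. With probability tending to one, simultaneously for all $n$ and $\lambda$,*
$$\|f_q-f^\lambda_{w,P}\|_{\mathsf K}=\varphi(\eta/8),\qquad\|f_q-f^\lambda_{w,P}\|_T=\psi(\eta/8).$$

*(b) Let $w=\tilde\beta$, and let $n\to\infty$ with $\eta/\lambda_n\to\infty$ and $M\lambda_n\to\infty$. For any non-random choice $\lambda=\lambda(n)$, the problems can be chosen so that $\|f_q-f^\lambda_{w,P}\|_T/\psi(\lambda_n)\to\infty$ in probability along a subsequence.*

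*Proof.* We use finite input spaces. To make $\rho_S$ atomless, replace the points by disjoint closed intervals.

Let $X=\{1,\dots,5\}$ and $\rho_S=(\frac18,\frac18,\frac18,\frac18,\frac12)$. For $0<t\le\eta$ and $0\le\varkappa\le214$ put
$$v=\tfrac1{\sqrt{12}}(1,1,-3,1,0),\qquad\mathsf K=I-(1-16\alpha)vv^\top,$$
$$\beta=\big(t,\,t,\,0,\,\varkappa t,\,2-\tfrac{(2+\varkappa)t}4\big).$$
The operator $L_S=\mathsf K\operatorname{diag}(\rho_S)$ has eigenvalue $2\alpha$ on $v$, and its other eigenvalues are at least $1/8$. Since $\sqrt{2\alpha}>\varphi(\alpha)$, admissibility forces $Q=I$.

We have $\|v\|_{\mathsf K}=1/(4\sqrt\alpha)$. So the component of $\mu_\beta=\varphi(L_S)^{-1}\beta$ along $v$ has norm
$$\frac{(2+\varkappa)t}{4\sqrt{12}\,\sqrt\alpha\,\varphi(2\alpha)}\le16.$$
For small $\eta$ the orthogonal component has norm at most $3/\varphi(1/8)\le24$. Thus (4.1) holds.

The unit vector $e=(1,-1,0,0,0)/\sqrt2$ satisfies $L_Te=(t/8)e$. Take $f_q=\varphi(t/8)e$ and noiseless labels.

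Let $\hat\beta$ be the coordinatewise ratio of the target and source frequencies. Then $\hat m=\hat L_N\hat\beta$, so
$$\tilde\beta=\big(I-\alpha^2(\alpha+\hat L_N)^{-2}\big)\hat\beta.$$
The fifth coordinate decouples and is non-negative. On the first four coordinates, the inequality $N^{-1/2}\le\alpha\varphi(\alpha)$ gives $\alpha(\alpha+\hat L_N)^{-1}=\frac13vv^\top+O_P(\varphi(\alpha))$ in the Euclidean matrix norm. Hence, if $Mt\to\infty$,
$$t^{-1}(\tilde\beta_1,\dots,\tilde\beta_4)=(1,1,0,\varkappa)-\frac{2+\varkappa}{108}(1,1,-3,1)+O_P\big(\varphi(\alpha)+(Mt)^{-1/2}\big).\tag{4.3}$$

(a) Take $t=\eta\ge M^{-1/2}$ and $\varkappa=214$. By (4.3), both $\tilde\beta_1$ and $\tilde\beta_2$ are negative with probability tending to one. On this event $\hat y_w=0$, and the approximant vanishes.

(b) Suppose first that $\lambda\ge c\lambda_n$ along a subsequence. Take
$$\varkappa=106,\qquad\varepsilon=\varphi(\alpha)+(M\lambda_n)^{-1/2},\qquad t=\min\{\eta,\lambda_n/\sqrt\varepsilon\}.$$
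Then $t/\lambda_n\to\infty$. By (4.3), $\tilde\beta_1$ and $\tilde\beta_2$ are $o_P(\lambda)$, and the other coordinates are non-negative with probability tending to one. Therefore $\hat L_w\ge-o_P(\lambda)$ and $\|\hat y_w\|_{\mathsf K}=o_P(\lambda)\|f_q\|_{\mathsf K}$. By (2.3), the approximant has norm $o_P(1)\|f_q\|_{\mathsf K}$. The first two points alone then contribute an error of $(1-o_P(1))\psi(t/8)$, and $\psi(t/8)/\psi(\lambda_n)\to\infty$.

Otherwise $\lambda/\lambda_n\to0$. Choose integers $k\le\min\{\sqrt n,1/(8\lambda)\}$ with $k\lambda_n\to\infty$. Let $\rho_S=\rho_T$ be uniform on $k$ points, let $\mathsf K(i,j)=(1+\delta_{ij})/2$, and let the labels be independent symmetric signs. Then $f_q=0$, $\|\mu_\beta\|_{\mathsf K}\le2\sqrt2$, and admissibility forces $P=I$.

Let $n_j$ be the number of labeled examples at the point $j$, and let $\bar y_j$ be their mean label. By (4.2) and Chernoff's inequality, $d_j=\tilde\beta_jn_j/n=(1+o_P(1))/k$ uniformly in $j$. The operator $\hat L_w=\mathsf K\operatorname{diag}(d_j)$ is self-adjoint for the inner product with weights $d_j$. With probability tending to one, its spectrum is bounded below by $\min_jd_j/2\ge\lambda$. Hence the approximant $(I-r_\lambda(\hat L_w))\bar y$ has $L_{2,\rho_T}$-norm at least $(\frac34-o_P(1))\|\bar y\|_T$.

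Given the inputs, the variables $n_j\bar y_j^2$ are independent, with mean $1$ and variance at most $2$. So $\|\bar y\|_T^2=(1+o_P(1))k/n$, and $k/n=k\lambda_n\psi(\lambda_n)^2$. □

The five-point example uses small values of $\beta$. If these are excluded, Theorem 3.1 allows much smaller samples.

**Corollary 4.3.** *Let (2.1) and (4.1) hold with $\varphi(t)=t^s$, $1/2\le s\le1$, and let $\beta\ge\beta_0$ for a fixed $\beta_0>0$. Let $Q$ be built from the unlabeled data, and let $P$ be $\lambda_n$-admissible. If $n,M\to\infty$ with $M=N\ge n^{(2s-1)/(4s-1)}$, then $f^{2\lambda_n}_{\tilde\beta,P}$ attains both standard rates in probability.*

*Proof.* Condition on unlabeled data satisfying (4.2). Constants may now depend on $\beta_0$ and $\delta$. For large $M$ we have $\tilde\beta\ge\beta/2$ and $a=\int\tilde\beta\,d\rho_S\in[1/2,3/2]$. The approximant coincides with (2.4) for the weight $w=\tilde\beta/a$ and the parameter $\lambda=2\lambda_n/a$.

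For this weight $\pi\le3\lambda$, and (4.2) gives $V(A)^2\le C\alpha^{2s}\min\{m(A),\alpha\}$. Hence $D\le C\alpha^{2s-1/2}\le C\lambda_n^{s-1/2}$. Thus $\Phi(\lambda)\le C\lambda_n^s$, and Theorem 3.1 applies. □

**Remark 4.1.** For $\varphi(t)=t^s$ and $M=N$, the condition $\eta=O(\lambda_n)$ means $M\ge cn^{2/(2s+1)}$, whereas Theorem 5.1 of [9] requires $M\ge cn^{(s+1)/s}$. The sufficiency of the smaller exponent is essentially due to [7], where it appears for another estimator, without subsampling and with an arbitrarily small loss in the exponents. What is new here is its necessity, together with Corollary 4.3. For $s=1$ the size $n^2$ is replaced by the sharp size $n^{2/3}$, and $n^{1/3}$ suffices if $\beta$ is bounded away from zero.

## 5 Main Result

We return to a general method (2.3). Fix $\rho_S$, $\beta$ and a weight $w$, and define
$$\mathcal E_{\mathsf K}(\lambda)=\sup\big(\mathbb E\|f_q-f^\lambda_{w,I}\|_{\mathsf K}^2\big)^{1/2},\qquad\mathcal E_T(\lambda)=\sup\big(\mathbb E\|f_q-f^\lambda_{w,I}\|_T^2\big)^{1/2}.$$
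The suprema are taken over all kernels and conditional distributions satisfying (2.1).

**Theorem 5.1.** *Let (2.2) and (2.3) hold, and let $n\ge n_0(b,\Gamma)$. For every atomless $\rho_S$, every density $\beta\le b$, every weight $w$ and all $n^{-1/2}\le\lambda\le1/2$,*
$$\mathcal E_{\mathsf K}(\lambda)\asymp\Phi(\lambda)+\frac1{\lambda\sqrt n},\qquad\mathcal E_T(\lambda)\asymp\sqrt{\pi(\lambda)}\,\Phi(\lambda)+\frac1{\sqrt{n\lambda}}.$$
*For all other $\lambda>0$ we have $\mathcal E_{\mathsf K}(\lambda)\ge c$ and $\mathcal E_T(\lambda)\ge cn^{-1/4}$. These statements remain true if only continuous kernels of finite rank are allowed.*

For the lower bound we need a centered version of $D$. For $E\subset\Omega$ with $\rho_w(E)>0$ let
$$\ell_E=\frac{\rho_T(E)}{\rho_w(E)},\qquad\sigma(E)^2=\int_E(\ell-\ell_E)^2d\rho_w,\qquad S=\sup_{E\subset\Omega}\gamma(m(E))\,\sigma(E).$$

**Lemma 5.2.** *We have $D\le8S+\pi$. Consequently, $\Phi(\lambda)\le2\varphi(\pi)+8\sqrt\lambda\,S$.*

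*Proof.* Note that $\sigma(\Omega)\le S$ and $|\ell_\Omega-1|=(\pi-\lambda)/(1-\lambda)\le\pi$. By the inequalities of Chebyshev and Markov, the set
$$G=\{x\in\Omega:\ |\ell-\ell_\Omega|\le2S,\ \ell\le8\}$$
satisfies $\rho_w(G)\ge\frac12-\frac14-\frac18=\frac18$.

Given $A\subset\Omega$ with $p=\rho_w(A)>0$, choose $A'\subset G$ with $\rho_w(A')=p/8$, and put $E=A\cup A'$. Then $m(E)\le2m(A)$. The triangle inequality in $L_2(A',\rho_w)$ gives
$$|\ell_E-\ell_\Omega|\sqrt p\le\sqrt8\,\sigma(E)+2S\sqrt p.$$
Therefore
$$V(A)\le\sigma(E)+|\ell_E-1|\sqrt p\le(1+\sqrt8)\sigma(E)+(2S+\pi)\sqrt p.$$
Multiply by $\gamma(m(A))$ and use $\gamma(m(A))\le\sqrt2\,\gamma(m(E))$ and $\gamma(m(A))\sqrt p\le1$. This proves the first claim. The second follows from $\pi\le\varphi(\pi)$. □

*Proof of Theorem 5.1.* The upper bounds are given by Theorem 3.1. For the lower bounds we use kernels $\mathsf K(x,x')=\langle F(x),F(x')\rangle$, where $F$ maps $X$ into the unit ball of $\mathbb R^k$ and has linearly independent coordinates. We identify $\mathcal H_{\mathsf K}$ with $\mathbb R^k$. By (2.3),
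$$r_\lambda(t)\ge\tfrac12\ \text{ for }t\le\tfrac{\lambda}{2\Gamma},\qquad tg_\lambda(t)\ge\tfrac12\ \text{ for }t\ge2\Gamma\lambda.\tag{5.1}$$
For noiseless labels the error is $r_\lambda(\hat L_w)f_q$.

*Step 1: large $\lambda$ and the stochastic terms.* If $\lambda>1/(4\Gamma)$, take $\mathsf K\equiv1/(8\Gamma^2b)$, $\mu=1$ and noiseless labels. Then $\hat L_w\le\lambda/(2\Gamma)$, so both errors are at least $c$. This also dominates the stochastic terms.

Otherwise put $\lambda'=\max\{\lambda,n^{-1/2}\}$ and $k=\lfloor1/(4\Gamma\lambda')\rfloor\ge1$. By Lyapunov's theorem, the range of an atomless finite vector measure is convex. So $X$ splits into sets $X_1,\dots,X_k$, each of measure $1/k$ under $\rho_S$, $\rho_T$ and $\rho_w$. Take $F=(\mathbf 1_{X_j})_{j\le k}$, and let the labels be independent symmetric signs.

Then $f_q=0$, and $\hat L_w$ is diagonal with entries $T_j=n^{-1}\sum_iw(x_i)\mathbf 1_{X_j}(x_i)$. The $j$-th coordinate of the approximant has second moment
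$$n^{-1}\,\mathbb E\big[w(x_1)^2\mathbf 1_{X_j}(x_1)g_\lambda(T_j)^2\big].$$
We have $\mathbb E[(T_j-1/k)^2|x_1]\le b/(nk)+b^2/n^2$ and $k\le\sqrt n$. So for $n\ge n_0$ the event $|T_j-1/k|\le1/(2k)$ has conditional probability at least $1/2$. On this event (5.1) gives $g_\lambda(T_j)\ge k/3$. Also $\int_{X_j}w^2d\rho_S\ge1/k$ by Cauchy-Schwarz. The second moment is thus at least $k/(18n)$, and summing over $j$ gives
$$\mathcal E_{\mathsf K}\ge\frac c{\lambda'\sqrt n},\qquad\mathcal E_T\ge\frac c{\sqrt{n\lambda'}}.\tag{5.2}$$
This settles the stochastic terms and the values of $\lambda$ outside $[n^{-1/2},1/2]$. From now on $\lambda$ lies in this interval, the labels are noiseless, and $a^2=1/(32\Gamma)$.

*Step 2: the term $\varphi(\pi)$.* Take $F=a\mathbf 1_{A_\lambda}$ and $\mu=1$. Then $L_w=a^2\lambda$ and $L_T=a^2\pi$. By Markov's inequality, $\hat L_w\le\lambda/(2\Gamma)$ with probability at least $15/16$. By (5.1),
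$$\mathcal E_{\mathsf K}\ge c\,\varphi(\pi),\qquad\mathcal E_T\ge c\sqrt\pi\,\varphi(\pi).$$

*Step 3: the term $\sqrt\lambda\,S$.* Fix $E\subset\Omega$ and write $m=m(E)$, $\sigma=\sigma(E)$. In view of Step 2 we may assume that $\sqrt\lambda\,\gamma(m)\sigma>\varphi(\pi)$.

By (2.5), $\lambda\sigma^2\le\pi m$. The assumption then gives $\chi(m)>\chi(\pi)$, so $m>\pi$. Using $\gamma(m)\le\gamma(\pi)$ and $m\le(\pi/\lambda)\rho_w(E)$, we conclude that
$$m>\pi,\qquad\sqrt\lambda\,\sigma>\pi,\qquad\rho_w(E)>\lambda.\tag{5.3}$$
Define
$$u=\mathbf 1_{A_\lambda}+\frac{\sqrt\lambda}{\sigma}(\ell-\ell_E)\mathbf 1_E,\qquad F=\big(au,\tfrac12\mathbf 1_E\big).$$
By (2.5) and (5.3), $|u|\le1$. Moreover,
$$\int u^2d\rho_w=2\lambda,\quad\int u^2d\rho_T\le2\pi,\quad\int_Eu\,d\rho_w=0,\quad\int_Eu\,d\rho_T=\sqrt\lambda\,\sigma.$$
The two features are thus orthogonal under $\rho_w$ but not under $\rho_T$.

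In particular, $L_w=\operatorname{diag}(t_0,\rho_w(E)/4)$ with $t_0=\lambda/(16\Gamma)$, and $\operatorname{tr}L_T\le m$. Let $e=(1,0)$. Since $\varphi(t)\ge\gamma(m)t$ on $[0,m]$,
$$\Lambda:=\|\varphi(L_T)e\|_{\mathsf K}\ge\gamma(m)\|L_Te\|_{\mathsf K}\ge\tfrac a2\sqrt\lambda\,\gamma(m)\sigma.\tag{5.4}$$
Take $\mu=\varphi(L_T)e/\Lambda$, so that $\langle f_q,e\rangle=\Lambda$.

Put $\zeta=\|(\hat L_w-t_0)e\|_{\mathsf K}$. Then $\mathbb E\zeta^2\le bt_0/n$. The second diagonal entry of $\hat L_w$ has mean greater than $\lambda/4$, and its variance is at most $b/n$ times its mean. As $n\lambda\ge\sqrt n$, for $n\ge n_0$ we have with probability at least $1/2$
$$\zeta\le2\sqrt{bt_0/n}\le t_0,\qquad(\hat L_w)_{22}>\lambda/8\ge2t_0.$$
On this event $\hat L_w$ has one eigenvalue $t_1\in[0,2t_0]$ and one eigenvalue $t_2>2t_0$. The component of $e$ along the second eigenvector has norm at most $\zeta/t_0$. Hence
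$$\langle r_\lambda(\hat L_w)f_q,e\rangle\ge r_\lambda(t_1)\Lambda-\frac{2\Gamma\zeta}{t_0}\ge\frac\Lambda2-\frac C{\sqrt{n\lambda}}.$$
On $A_\lambda$ the error function equals $a\langle r_\lambda(\hat L_w)f_q,e\rangle$. Therefore
$$\mathcal E_{\mathsf K}\ge c\Lambda-\frac C{\sqrt{n\lambda}},\qquad\mathcal E_T\ge c\sqrt\pi\,\Lambda-\frac C{\sqrt{n\lambda}}.$$
By Step 1 both errors are at least $c/\sqrt{n\lambda}$, so the subtracted terms can be absorbed. Taking the supremum over $E$ and applying Lemma 5.2 proves the lower bounds.

*Step 4: continuity.* By the theorems of Lusin and Tietze, each map $F$ above coincides with a continuous map into the unit ball outside a set of arbitrarily small $\rho_S$-measure. Keep $n$, $\lambda$ and $\mu$ fixed and let this measure tend to zero. The matrix $\hat L_w$ is unchanged with probability tending to one, while $L_T$ and $f_q$ converge. So the lower bounds persist. □

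**Corollary 5.3.** *Let $\rho_S,\beta,w$ be as in Theorem 5.1 and possibly depend on $n$, with $b,\Gamma,\varphi$ fixed. The following are equivalent:*

*(i) $\inf_{\lambda>0}\mathcal E_T(\lambda)=O(\psi(\lambda_n))$;*

*(ii) $\inf_{\lambda>0}\mathcal E_{\mathsf K}(\lambda)=O(\varphi(\lambda_n))$;*

*(iii) $\Phi(\lambda_n)=O(\varphi(\lambda_n))$.*

*For $\varphi(t)=t$ they are equivalent to*
$$\|\sqrt w-\sqrt\beta\|_S=O(n^{-1/8}).\tag{5.5}$$
*For $\varphi(t)=t^s$, $1/2\le s<1$, they are equivalent to the following bound, uniform over measurable sets $A$:*
$$|\rho_T(A)-\rho_w(A)|=O\big(\lambda_n^{s-1/2}(\rho_w(A)+\lambda_n)^{3/2-s}\big).\tag{5.6}$$

*Proof.* Condition (iii) implies $\pi(\lambda_n)=O(\lambda_n)$ by (2.2). So (i) and (ii) follow by taking $\lambda=\lambda_n$.

For the converse, note that $\Phi(\lambda)\asymp\sup_{\mathsf K}\|R_\lambda\varphi(L_T)\|$. One inequality is Lemma 3.3. The other follows from Lemma 5.2 and the kernels of Steps 2 and 3, in which the first coordinate vector is an eigenvector of $R_\lambda$ with eigenvalue at least $1/2$. Since $\|R_{\lambda_n}R_\lambda^{-1}\|\le\max\{1,\lambda_n/\lambda\}$,
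$$\Phi(\lambda_n)\le C\max\{1,\lambda_n/\lambda\}\,\Phi(\lambda).$$
Under (i) or (ii), Theorem 5.1 forces a nearly optimal parameter to satisfy $\lambda_n=O(\lambda)$, $\lambda\le1/2$ and $\Phi(\lambda)=O(\varphi(\lambda_n))$. This gives (iii).

Now let $\varphi(t)=t^s$ and $\lambda=\lambda_n$, and write $\lesssim$ for inequalities up to constants independent of $n$. Each of (iii), (5.5) and (5.6) implies $\pi\lesssim\lambda$. For (5.5) use $\sqrt\pi-\sqrt\lambda\le\|\sqrt w-\sqrt\beta\|_S$, and for (5.6) take $A=A_\lambda$.

We may therefore assume $\pi\lesssim\lambda$, so that $\ell\lesssim1$ on $\Omega$. Then (iii) becomes
$$V(A)\lesssim\lambda^{s-1/2}\rho_w(A)^{1-s},\qquad A\subset\Omega.\tag{5.7}$$

For $s=1$ this says $V(\Omega)^2\lesssim\lambda=n^{-1/4}$. On $\Omega$ we have $(\beta-w)^2/w=(1+\sqrt\ell)^2(\sqrt\beta-\sqrt w)^2$, while $A_\lambda$ contributes at most $\pi+\lambda$ to the squared Hellinger distance. Hence (5.7) is equivalent to (5.5).

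For $s<1$, (5.7) implies (5.6) because
$$|\rho_T(A)-\rho_w(A)|\le\pi+\lambda+\sqrt{\rho_w(A)}\,V(A\cap\Omega).$$
Conversely, assume (5.6), and let $A\subset\Omega$ with $\rho_w(A)=p$. Then
$$\int_A|\ell-1|\,d\rho_w\lesssim\lambda^{s-1/2}p^{3/2-s}.$$
For $p\ge\lambda$ this follows by splitting $A$ according to the sign of $\ell-1$, and for $p<\lambda$ it follows from $\ell\lesssim1$. So the decreasing rearrangement of $|\ell-1|$ on $(\Omega,\rho_w)$ is $\lesssim(\lambda/p)^{s-1/2}$ at the point $p$. Squaring and integrating gives (5.7), since $2s-1<1$. □

**Remark 5.1.** Three examples illustrate the criterion.

1. *Relative errors.* Let $w=\beta(1+\varepsilon\xi)$, where $\xi=\pm1$, $\int\xi\,d\rho_T=0$ and $0\le\varepsilon\le1/2$. Then $\pi\asymp\lambda$ and $D\asymp\varepsilon$. The standard rates are retained exactly when $\varepsilon=O(\chi(\lambda_n))$.

2. *A neglected region.* Let $w=0$ on a set of target mass $p\le1/2$, and let $w=\beta/(1-p)$ elsewhere. Then $\pi\asymp p+\lambda$ and $D\le p$. The rates are retained exactly when $p=O(\lambda_n)$.

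3. *A fixed wrong weight.* Let $w\ne\beta$ be independent of $n$, with $\beta$ bounded by a multiple of $w$. This includes $w\equiv1$ under any non-trivial shift. Then $\pi\asymp\lambda$ and $D\asymp1$ as $\lambda\to0$, with constants depending on the pair. Hence $\inf_\lambda\mathcal E_T\asymp n^{-1/3}$ and $\inf_\lambda\mathcal E_{\mathsf K}\asymp n^{-1/6}$ for every $\varphi$ satisfying (2.2). These are the rates for $\varphi(t)=\sqrt t$, where a single Tikhonov step saturates. In the worst case, such a weight cancels the entire gain of the second step.

## 6 Conclusions

For bounded weights and target source conditions satisfying (2.2), the worst-case error of weighted regularization with qualification at least $3/2$ is determined by the two explicit functions $\pi$ and $\Phi$. The upper estimate also holds under admissible Nyström subsampling. This replaces the sufficient accuracy conditions of earlier work by a necessary and sufficient one, which for $\varphi(t)=t$ is a bound on the Hellinger distance.

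For the two-stage scheme with $\varphi(t)=t^s$ and the first-stage parameter of [9], the critical number of unlabeled examples is $n^{2/(2s+1)}$. For unclipped weights its necessity is proved for non-random $\lambda$ and under the additional condition $M\lambda_n\to\infty$. All lower bounds concern the stated methods, in the worst case over kernels. They do not exclude better rates for a particular kernel or for estimators of a different form.
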